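# An Exponential Lower Bound for Online Oblivious Routing from Link Loads in Directed Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online oblivious routing, an administrator installs a routing every night. The next day she pays the ratio of its congestion to the least possible congestion for that day's demands. Bansal, Blum, Chawla and Meyerson showed that if the demands are revealed each evening, polynomially many days suffice to come within a factor $1+\epsilon$ of the best static routing. We show that this fails if only the exact load of every link is revealed.

We construct directed acyclic networks with $n$ vertices, unit capacities and minimax ratio $\rho=\Theta(n^{1/12})$, each with two distributions on real-valued demands. Under either distribution, some static routing has expected daily cost at most 2. Every algorithm that sees only link loads has expected average cost $\Omega(\rho)$ under one of them, over $2^{\Omega(n^{1/12})}$ independent days. Up to a constant factor, it might as well ignore its measurements.

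We also give two upper bounds for demand sequences fixed in advance. In acyclic networks, exponentially many days of link loads suffice for a factor $1+\epsilon$. In any network, polynomially many days suffice if the optimal congestion is also revealed each evening.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Routing and layout

**Keywords:** Oblivious Routing, Online Learning, Lower Bounds, Network Tomography, Partial Monitoring

## 1. INTRODUCTION

An oblivious routing fixes a unit flow for each source-sink pair before the demands are known. Its cost on a demand vector is its congestion divided by the optimal congestion for that vector. The smallest worst-case cost in a network $G$ is the *minimax ratio* $\rho(G)$, and Azar et al. [3] showed how to attain it in polynomial time.

Bansal, Blum, Chawla and Meyerson [4] showed that one can do better when the problem is repeated daily. After $O(n^6/\epsilon^2)$ days, their algorithm is within a factor $1+\epsilon$ of the best single routing for the demands that actually occurred. That routing may cost far less than $\rho(G)$.

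Their algorithm reads the whole demand matrix every evening. Yet the difficulty of measuring this matrix is one of the main reasons to route obliviously [1]. What a network readily reports is the load on each link. We ask whether the guarantee of [4] survives with this feedback.

There is good reason to expect that it does. The loads reveal the congestion of the routing in use, and congestion is convex in the routing. For bounded demands, bandit convex optimization [8] therefore nearly minimizes the *total congestion* in polynomially many days. The only missing quantity is the denominator of the cost. The denominator has no effect on which routing is best for a given day. It only determines how the days are weighted against each other.

We show that in directed networks these weights can take exponentially long to learn, and that the whole benefit of learning can depend on them. The demands in our construction are drawn independently from one of two known distributions, so there is only one bit to learn. Knowing the bit brings the expected daily cost down to 2. An algorithm that must infer it from link loads pays $\Omega(\rho(G))$ for exponentially many days, whatever its computational power. This dependence on $\rho(G)$ is optimal, because the minimax routing pays at most $\rho(G)$ with no feedback at all.

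Two upper bounds, for demand sequences fixed in advance, show the limits of this obstacle.

- Suppose the optimal congestion is reported each evening to within a factor $\gamma$, and the best static routing has average cost $1+\delta$. Then expected average cost $1+\gamma\delta+\epsilon$ is attainable in polynomially many days. For $\gamma\ge12$ and $\delta\le 1$, our lower bound shows that the term $\gamma\delta$ is optimal up to a constant factor.
- In acyclic networks, link loads alone give a factor $1+\epsilon$ after $\exp(\mathrm{poly}(n,1/\epsilon))$ days. For fixed $\epsilon$, the worst-case convergence time in these networks is therefore $\exp(n^{\Theta(1)})$.

The lower bound has three steps. We first build a network with two kinds of random demand. Their optimal congestions differ by a large factor, but their loads are polynomially close in distribution under every routing. We then take many copies. The optimal congestion is a maximum over the copies, so it behaves like an OR of hidden bits, and this lets us make the load distributions exponentially close. Finally, we add a component in which any routing that does well on ordinary days must do very badly on one of two rare kinds of day. The hidden denominators determine which of these risks is affordable.

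### 1.1 Related Work

Undirected networks have minimax ratio $O(\log n)$ [14], whereas in directed networks it can be polynomial in $n$ [3]. The last component of our construction is a variant of the directed example in [3]. Hajiaghayi et al. [9] obtain a polylogarithmic ratio in directed networks when the commodities have independent demands with known distributions. In our instances the days are independent, but the commodities within a day are correlated.

Inferring demands from link loads is the network tomography problem of Vardi [17]. Nucci et al. [11] proposed changing the routing to obtain more measurements, and Roughan, Thorup and Zhang [15] evaluated routings optimized for estimated demands. Our lower bound covers all such strategies when performance is measured as in [4]. We know of no earlier superpolynomial lower bound for this problem.

The algorithm of [4] is based on Zinkevich's online gradient descent [18]. Polynomial convergence is also known when only the incurred cost is observed, for online shortest paths [2] and for general convex costs [8]. In our setting the algorithm does not observe its own cost, so the problem is one of partial monitoring [6, 12].

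Our amplification step uses known ideas. The OR function has large approximate degree [10]. Špalek [16] gave an explicit witness, and Bogdanov et al. [5] interpreted such witnesses as pairs of locally indistinguishable distributions. The resulting difficulty of estimating the probability of the zero string from heavily erased samples is studied as lossy population recovery [7, 13]. Our contribution is to realize this situation with exact link loads, under all routings, and to convert it into a loss of the full minimax ratio.

Section 2 gives the model and the main theorem. Section 3 reviews the facts about indistinguishable distributions that we need, and Section 4 proves the theorem. Section 5 contains the upper bounds, and Section 6 lists open questions.

## 2. FRAMEWORK AND NOTATION

A **network** is a simple directed graph $G=(V,E)$ with $n$ vertices and $m$ edges of unit capacity. A **commodity** is an ordered pair of distinct vertices joined by a directed path. A **routing** $r$ gives each commodity $q$ a probability distribution on its simple paths, and $r_q(e)$ is the probability that the path uses $e$.

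A **demand vector** $d\neq0$ gives each commodity a nonnegative real number $d_q$. We write $|d|=\sum_q d_q$. The **load**, **congestion**, **optimal congestion** and **cost** are

$$f_{d,r}(e)=\sum_q d_q r_q(e),\qquad \mathcal C_d(r)=\max_e f_{d,r}(e),$$

$$\kappa(d)=\min_r\mathcal C_d(r),\qquad \mathrm{COST}_d(r)=\frac{\mathcal C_d(r)}{\kappa(d)}.$$

The function $\kappa$ is monotone and subadditive. On a disjoint union of networks it is the maximum over the components. We also have

$$|d|/m\le\kappa(d)\le\mathcal C_d(r)\le|d|, \tag{1}$$

so every cost lies in $[1,m]$. The **minimax ratio** is $\rho(G)=\min_r\max_d\mathrm{COST}_d(r)$.

On day $t$, a **link-load algorithm** chooses a routing $r^t$. It is charged $\mathrm{COST}_{d^t}(r^t)$ and observes only the exact vector $f_{d^t,r^t}\in\mathbb R^E$. It knows $G$ and the number of days $T$, may be randomized, and has unlimited computational power. The **static optimum** is

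$$\mathrm{OPT}=\min_r\sum_{t\le T}\mathrm{COST}_{d^t}(r).$$

Our main result is the following.

**THEOREM 1.** *For all integers $\Lambda\ge8$ and $K\ge1$ there is an acyclic network $G$ with $n=\Theta(\Lambda^6K^6)$ and $\rho(G)\le2\Lambda+1$ that has the following property. For each $\delta\in(0,1]$ there are distributions $\mathcal D_1,\mathcal D_2$ on demand vectors such that:*

*(a) For each $\theta\in\{1,2\}$, some routing has expected cost at most $1+\delta$ under $\mathcal D_\theta$.*

*(b) For every link-load algorithm and every $T\le2^K$ there is a $\theta$ such that, when $d^1,\dots,d^T$ are drawn independently from $\mathcal D_\theta$,*

$$\mathbb E\Big[\frac1T\sum_{t\le T}\mathrm{COST}_{d^t}(r^t)\Big]\ \ge\ 1+\frac{\delta\Lambda}{1000}.$$

Applying (b) with $\delta=1$ to the algorithm that always uses the minimax routing shows that $\rho(G)=\Theta(\Lambda)$. The bound thus lasts for $2^{\Omega(n^{1/6}/\rho(G))}$ days.

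The choice $K=\Lambda$, $\delta=1$ gives the statement in the abstract. With $K=\Lambda$ and $\delta=\Lambda^{-1/2}$, the static routing costs only $1+o(1)$ per day, and the algorithm still pays $\Omega(n^{1/24})$.

## 3. INDISTINGUISHABLE DISTRIBUTIONS

We write $\mathrm{TV}$ for total variation distance. The first lemma is a form of the known lower bound for approximating OR [5, 10, 16]. The appendix derives our constants by a variant of Špalek's construction.

**LEMMA 2.** *Let $M=4K^2$. There are distributions $\mu_0,\mu_1$ on $\{0,1\}^M$ that have the same marginal on every set of at most $K$ coordinates, with $\mu_0(0^M)\ge1/2$ and $\mu_1(0^M)=0$.*

If each coordinate is observed only weakly, these distributions are exponentially hard to distinguish.

**LEMMA 3.** *For $1\le j\le M$, let $P_{j,0},P_{j,1}$ be distributions with $\mathrm{TV}(P_{j,0},P_{j,1})\le\nu:=1/(22K)$. For $b\in\{0,1\}$, let $Q_b$ be the distribution obtained by drawing $\sigma\sim\mu_b$ and then sampling from $\prod_jP_{j,\sigma_j}$. Then $\mathrm{TV}(Q_0,Q_1)\le2^{-K}$.*

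**Proof:** The distributions $P_{j,0}$ and $P_{j,1}$ have a common part of mass at least $1-\nu$. So we can write $P_{j,b}=(1-\nu)R_j+\nu R_{j,b}$ for suitable distributions $R_j,R_{j,0},R_{j,1}$.

To sample from $Q_b$, first choose a set $I$ that contains each $j$ independently with probability $\nu$. Then draw $\sigma\sim\mu_b$, and use $R_{j,\sigma_j}$ for $j\in I$ and $R_j$ for $j\notin I$. Given $I$, the output depends on $\sigma$ only through its coordinates in $I$. If $|I|\le K$, its distribution is therefore the same for both values of $b$. Hence

$$\mathrm{TV}(Q_0,Q_1)\le\Pr[|I|>K]\le\binom M{K+1}\nu^{K+1}\le\Big(\frac{4e}{22}\Big)^{K+1}\le2^{-K}.\qquad\blacksquare$$

## 4. ROUTING FROM LINK LOADS

Fix $\Lambda$ and $K$, and put

$$s=(140\Lambda K)^2,\qquad k=\Lambda s.$$

We begin with the component that hides the optimal congestion.

**The concealer.** Take sets $X,Y,Z$ of $k$ vertices each, sets $U,W$ of $\Lambda$ vertices each, and a vertex $h$. Add a vertex $y'$ for each $y\in Y$, a vertex $z'$ for each $z\in Z$, and a sink $\tau_{yz}$ for each $(y,z)\in Y\times Z$. The edges are those of the paths

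$$x\to h\to\tau_{yz},\qquad x\to u\to y\to y'\to\tau_{yz},\qquad x\to w\to z\to z'\to\tau_{yz},$$

over all $x\in X$, $u\in U$, $w\in W$, $y\in Y$ and $z\in Z$.

This network is acyclic and has $\Theta(k^2)$ vertices. Every path has at most four edges, and every edge is the only path between its endpoints.

The **safe routing** sends each commodity $(x,\tau_{yz})$ through $h$. It sends every other commodity along an arbitrary fixed path.

**LEMMA 4.** *The safe routing has cost at most $2\Lambda+1$ on every demand vector of the concealer.*

**Proof:** Call a vertex $v$ unavoidable for a commodity if all paths of that commodity contain $v$, possibly as an endpoint. The commodities for which $v$ is unavoidable have total demand at most $\deg(v)\,\kappa(d)$, where $\deg(v)$ counts all incident edges.

Under the safe routing, every edge has an endpoint of small degree that is unavoidable for all commodities using the edge:

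- For an edge leaving $x\in X$, take $x$, of degree $2\Lambda+1$.
- For an edge entering a sink, take the sink, of degree 3.
- For an edge $u\to y$ or $y\to y'$, take $y$, of degree $\Lambda+1$. The only commodities that can both visit and avoid $y$ are the $(x,\tau_{yz})$, and these are sent through $h$.

The edges at $z\in Z$ are symmetric to those at $y$. Thus every load is at most $(2\Lambda+1)\kappa(d)$. ∎

**Light and heavy demands.** Choose independent, uniformly random $s$-element subsets $A_1\subseteq X$, $A_2\subseteq Y$ and $A_3\subseteq Z$. Let $a_1^0,a_2^0,a_3^0$ be the uniform probability vectors on these subsets. Let $a_1^1,a_2^1,a_3^1$ be the uniform probability vectors on all of $X,Y,Z$. For $\omega\in\{0,1\}^3$, define a demand vector of total size $k$ by

$$d^{(\omega)}(x,\tau_{yz})=k\,a_1^{\omega_1}(x)\,a_2^{\omega_2}(y)\,a_3^{\omega_3}(z).$$

We also use a background demand $\xi$. For each edge $e$, it gives demand $\xi_e$ to the commodity formed by the endpoints of $e$. The $\xi_e$ are independent of each other and of the subsets, and have density $2\sin^2(\pi\xi_e)$ on $[0,1]$. Under every routing, the background puts load exactly $\xi_e$ on $e$.

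Writing $|\omega|$ for the number of ones in $\omega$, set

$$d^{\rm light}=\xi+\sum_{|\omega|\text{ odd}}d^{(\omega)},\qquad d^{\rm heavy}=\xi+\sum_{|\omega|\text{ even}}d^{(\omega)}.$$

**LEMMA 5.** *For every outcome, $\kappa(d^{\rm light})\le5$ and $\Lambda/3\le\kappa(d^{\rm heavy})\le\Lambda+4$.*

**Proof:** In each $d^{(\omega)}$, a source sends at most $k/s=\Lambda$, and a sink receives at most $k/s^2\le1$.

If $\omega_1=1$, each source sends exactly 1, so routing through $h$ gives congestion 1. If $\omega_2=1$, split the traffic of each source evenly over $U$. Each edge $x\to u$ then carries at most 1, and exactly one unit passes through each $y$, so the congestion is again 1. The case $\omega_3=1$ is symmetric. Hence $\kappa(d^{(\omega)})\le1$ whenever $\omega\ne000$.

Every path available to $d^{(000)}$ uses an edge $x\to h$ with $x\in A_1$, an edge $y\to y'$ with $y\in A_2$, or an edge $z\to z'$ with $z\in A_3$. These $3s$ edges must carry $k$ units, so $\kappa(d^{(000)})\ge\Lambda/3$. Routing through $h$ shows that $\kappa(d^{(000)})\le\Lambda$.

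Since $\kappa(\xi)\le1$, the lemma follows from monotonicity and subadditivity. ∎

We next show that no routing detects this difference with more than a small probability. We need a standard estimate for shifts of a smooth density, which is proved in the appendix.

**LEMMA 6.** *For every fixed real vector $\Delta$ indexed by the edges, $\mathrm{TV}(\xi,\xi+\Delta)\le\pi\|\Delta\|_2$.*

**LEMMA 7.** *For every routing $r$ of the concealer, the load vectors of $d^{\rm light}$ and $d^{\rm heavy}$ have distributions at total variation distance at most $1/(22K)$.*

**Proof:** Put $a_i=a_i^0-a_i^1$. Expanding the product gives

$$\sum_\omega(-1)^{|\omega|}d^{(\omega)}=k\,a_1\otimes a_2\otimes a_3.$$

Condition on $A_1,A_2,A_3$. Each of the two load vectors is then a fixed vector plus $\xi$, and the fixed vectors differ by

$$\Delta(e)=k\sum_{x,y,z}r_{x,\tau_{yz}}(e)\,a_1(x)a_2(y)a_3(z).$$

The indicator vector of a random $s$-subset of a $k$-set has a covariance matrix with eigenvalues $0$ and $\frac sk\cdot\frac{k-s}{k-1}\le\frac sk$. Each $a_i$ is such a vector, centered and divided by $s$. So $\mathbb E[a_ia_i^{\mathsf T}]$ has operator norm at most $1/(sk)$.

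By independence, the second-moment matrix of $a_1\otimes a_2\otimes a_3$ is the tensor product of these three matrices. Its norm is at most $(sk)^{-3}$. Therefore

$$\mathbb E\|\Delta\|_2^2\le\frac{k^2}{(sk)^3}\sum_{x,y,z}\sum_e r_{x,\tau_{yz}}(e)^2\le\frac{k^2}{(sk)^3}\cdot4k^3=\frac{4\Lambda^2}s.$$

The second inequality holds because paths have at most four edges, so that $\sum_er_q(e)^2\le\sum_er_q(e)\le4$ for every commodity $q$.

By Lemma 6 and the convexity of total variation distance, the distance in the statement is at most

$$\pi\,\mathbb E\|\Delta\|_2\le\frac{2\pi\Lambda}{\sqrt s}=\frac{2\pi}{140K}\le\frac1{22K}.\qquad\blacksquare$$

**The selector.** The second component forces the algorithm to act on the hidden information. Let $N=\Lambda^2$, and consider an $N\times N$ array. Cut each of its $N$ wrap-around diagonals into $\Lambda$ groups of $\Lambda$ cells. The groups partition the array, and no two cells of a group share a row or a column.

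The selector has a source for each cell, a hub for each row, column and group, and one sink $\tau$. Each source has an edge to each of its three hubs, and each hub has an edge to $\tau$. To **activate** a cell is to place unit demand from its source to $\tau$.

The network $G$ is the disjoint union of one selector, $M=4K^2$ concealers and a single edge $e_0$. It is acyclic and has $\Theta(Mk^2)=\Theta(\Lambda^6K^6)$ vertices.

**LEMMA 8.** $\rho(G)\le2\Lambda+1$.

**Proof:** Use the safe routing in the concealers. By Lemma 4, it remains to treat the selector, where we send every source to $\tau$ through its group hub. All other commodities of the selector have unique paths.

An edge leaving a source carries at most $3\kappa(d)$. An edge from a row or column hub to $\tau$ carries only its own commodity, so at most $\kappa(d)$. The traffic on the edge from a group hub to $\tau$ starts at that hub or at one of its $\Lambda$ sources. This set of vertices has $2\Lambda+1$ outgoing edges, so the traffic is at most $(2\Lambda+1)\kappa(d)$. ∎

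**The two distributions.** Put $p=\delta/(5\Lambda)$, so that $2p\le1/20$. Every day has unit demand across $e_0$. Under $\mathcal D_\theta$, a day is of one of three kinds.

1. With probability $1-2p$ it is **ordinary**. The cells of a uniformly random group are activated, and the concealers have no demand.
2. With probability $p$ it is a **test of type 1**. The cells of a uniformly random column are activated.
3. With probability $p$ it is a **test of type 2**. The cells of a uniformly random row are activated.

On a test day we also draw $\sigma\in\{0,1\}^M$, independently of the chosen row or column. We use $\mu_0$ if the test has type $\theta$, and $\mu_1$ otherwise. Concealer $j$ receives a fresh light demand if $\sigma_j=0$ and a fresh heavy demand if $\sigma_j=1$. The choice between $\mu_0$ and $\mu_1$ is the only place where $\theta$ enters.

Let $r_1$ send every cell through its row hub, and let $r_2$ send every cell through its column hub. Both use the safe routing in the concealers. In the selector, $r_i$ has congestion 1 on ordinary days and on tests of type $i$. It has congestion $N$ on tests of the other type.

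In particular, the selector's demand can always be routed with congestion 1. Together with $e_0$ and Lemmas 2 and 5, this gives the following facts under $\mathcal D_\theta$:

- On every day, $1\le\kappa(d)\le\Lambda+4$.
- On an ordinary day, $\kappa(d)=1$.
- On a test of type $\theta$, all concealers are light with probability at least $1/2$, and then $\kappa(d)\le5$.
- On a test of type $3-\theta$, some concealer is heavy, so $\kappa(d)\ge\Lambda/3$.

**LEMMA 9.** *The expected cost of $r_\theta$ under $\mathcal D_\theta$ is at most $1+\delta$.*

**Proof:** The cost is 1 on ordinary days. By Lemma 4, it is at most $2\Lambda+1$ on tests of type $\theta$. On the other tests it is at most $\max\{N/(\Lambda/3),\,2\Lambda+1\}=3\Lambda$. The expectation is therefore at most $1+5p\Lambda=1+\delta$. ∎

For a routing $r$, let $\lambda_0(r),\lambda_1(r),\lambda_2(r)$ be the fractions of flow that a cell sends through its group, row and column hub, averaged over all cells. These three numbers sum to 1.

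**LEMMA 10.** *If $\lambda_\theta(r)\le1/2$, then the expected cost of $r$ under $\mathcal D_\theta$ is at least $1+\delta\Lambda/400$.*

**Proof:** Since $\mathrm{COST}_d(r)-1$ is never negative, we may bound its expectation from below using any one event. By hypothesis, $\lambda_0\ge1/4$ or $\lambda_{3-\theta}\ge1/4$.

Suppose $\lambda_0\ge1/4$. On an ordinary day, the edge from the active group's hub to $\tau$ has expected load $\Lambda\lambda_0$, and $\kappa(d)=1$. So

$$\mathbb E[\mathrm{COST}_d(r)-1]\ge(1-2p)(\Lambda/4-1)\ge\Lambda/16.$$

Suppose instead that $\lambda_{3-\theta}\ge1/4$. With probability at least $p/2$, the day is a test of type $\theta$ with all concealers light. Given this event, the active row or column is still uniform. The edge from its hub to $\tau$ has expected load $N\lambda_{3-\theta}$, and $\kappa(d)\le5$. So

$$\mathbb E[\mathrm{COST}_d(r)-1]\ge\frac p2\Big(\frac{\Lambda^2}{20}-1\Big)\ge\frac{p\Lambda^2}{80}=\frac{\delta\Lambda}{400}.\qquad\blacksquare$$

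**Proof of Theorem 1:** Lemma 8 bounds $\rho(G)$, and Lemma 9 proves (a).

For (b), first fix any routing. The kind of day and the loads outside the concealers have the same joint distribution under $\mathcal D_1$ and $\mathcal D_2$. On a test day, the loads in different concealers are independent given $\sigma$. By Lemmas 7 and 3, the distributions of one day's load vector under $\mathcal D_1$ and $\mathcal D_2$ are within distance $2p\cdot2^{-K}$.

Now run the algorithm under both distributions with the same internal randomness. As long as its observations agree, it chooses the same routing in both runs. We can then couple the next observations so that they differ with probability at most $2p\cdot2^{-K}$. Hence, for every $t\le T\le2^K$, the two distributions of $r^t$ are within distance $2p\le1/20$.

Write $\Pr_\theta$ for probability in the run under $\mathcal D_\theta$. Since $\lambda_1>1/2$ implies $\lambda_2\le1/2$,

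$$\Pr\nolimits_1[\lambda_1(r^t)\le\tfrac12]+\Pr\nolimits_2[\lambda_2(r^t)\le\tfrac12]\ \ge\ \Pr\nolimits_1[\lambda_1(r^t)\le\tfrac12]+\Pr\nolimits_2[\lambda_1(r^t)>\tfrac12]\ \ge\ \frac{19}{20}.$$

In each run, $d^t$ is independent of $r^t$. Lemma 10 therefore gives

$$\sum_{\theta=1}^2\mathbb E_\theta\big[\mathrm{COST}_{d^t}(r^t)-1\big]\ge\frac{19}{20}\cdot\frac{\delta\Lambda}{400}>\frac{2\delta\Lambda}{1000}.$$

Averaging over $t\le T$ and choosing the worse value of $\theta$ proves (b). ∎

## 5. EXTENSIONS

We now consider two ways around the lower bound: a little more information, and much more time. In this section the demand sequence is arbitrary but fixed in advance. We count days and make no claim about running time.

**An estimate of the denominator.** Suppose that each evening the algorithm also receives a number $\hat\kappa_t$ with

$$\kappa(d^t)\le\hat\kappa_t\le\gamma\,\kappa(d^t).$$

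These numbers are fixed in advance along with the demands.

We use the following result of Flaxman, Kalai and McMahan [8]. Consider a fixed sequence of $T$ convex functions from a $D$-dimensional convex body to $[-C,C]$. There is an algorithm that sees only the value of each function at the point it plays and has expected regret $O(DCT^{5/6})$.

**THEOREM 11.** *In any network, there is an algorithm that uses link loads and such estimates and satisfies*

$$\mathbb E\Big[\frac1T\sum_t\mathrm{COST}_{d^t}(r^t)\Big]\le1+\gamma\Big(\frac{\mathrm{OPT}}T-1\Big)+O\big(\gamma n^2m^2T^{-1/6}\big).$$

**Proof:** The vectors $(r_q(e))_{q,e}$ form a polytope of dimension at most $n^2m$. The function $g_t(r)=\mathcal C_{d^t}(r)/\hat\kappa_t$ is convex, takes values in $[0,m]$, and can be evaluated at $r^t$ from the feedback. Run the algorithm of [8] on these functions.

Put $\bar g_t(r)=g_t(r)-\kappa(d^t)/\hat\kappa_t$. Subtracting these constants does not change the regret, and for every $r$,

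$$\bar g_t(r)\le\mathrm{COST}_{d^t}(r)-1\le\gamma\,\bar g_t(r).$$

Apply the right inequality to $r^t$, then the regret bound, and then the left inequality to the optimal static routing. ∎

With $\gamma=1$, one extra number per day restores polynomial convergence.

For larger $\gamma$, the dependence on $\gamma$ is optimal up to a constant factor. Given $\gamma\ge12$, take $\Lambda=\lfloor\gamma\rfloor-4$ in Theorem 1. The constant $\hat\kappa_t=\Lambda+4$ is then a valid estimate and carries no information. The expected average cost remains $1+\Omega(\gamma\delta)$ for $2^K$ days, although $\mathbb E[\mathrm{OPT}]\le(1+\delta)T$.

**Exponentially many days.** We next show that the lower bound cannot be made to last forever. The algorithm uses forced exploration, as is standard in partial monitoring [6, 12]. The main step is to estimate the cost of every routing from a single day's loads.

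**THEOREM 12.** *Let $0<\epsilon<1$ and $B\ge1$. For every network and every $T\ge\exp(\mathrm{poly}(n,B,1/\epsilon))$, some link-load algorithm has expected total cost at most $(1+\epsilon)\mathrm{OPT}$ on every fixed sequence with $1\le|d^t|\le B$. In acyclic networks, the restriction on $|d^t|$ can be dropped and $T\ge\exp(\mathrm{poly}(n,1/\epsilon))$ suffices.*

**Proof:** Throughout, poly denotes a polynomial in $n$, $B$ and $1/\epsilon$.

*Coordinates.* Call a commodity flexible if it has at least two simple paths. For each flexible $q$, fix two of them, $P_q$ and $P'_q$, and put $v_q=\mathbf 1_{P'_q}-\mathbf 1_{P_q}\ne0$. Given numbers $x_q\in[-\frac12,\frac12]$, let $r[x]$ send a fraction $\frac12+x_q$ of each flexible $q$ along $P'_q$ and the rest along $P_q$.

Let $\zeta\in[0,B]^J$, where $J\le2n^2$, list the loads $f_{d,r[0]}(e)$ followed by the demands of the flexible commodities. For every routing $r$,

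$$f_{d,r}(e)=f_{d,r[0]}(e)+\sum_{q\text{ flexible}}d_q\big(r_q(e)-r[0]_q(e)\big). \tag{2}$$

The right side is linear in $\zeta$, with coefficients in $[-1,1]$. Taking the maximum over $e$, and then the minimum over $r$, extends $\mathcal C_d(r)$ and $\kappa(d)$ to functions on all of $[0,B]^J$. Both are 1-Lipschitz in the $\ell_1$ norm.

*Approximation.* The function $\mathcal C_d(r)/\max\{\kappa(d),1/m\}$ of $\zeta$ has polynomially bounded values and Lipschitz constant. By (1), it equals $\mathrm{COST}_d(r)$ whenever $1\le|d|\le B$.

Let $F_r$ be its tensor-product Bernstein polynomial of degree $D$ in each variable. For a function with $\ell_1$ Lipschitz constant $L$, the approximation error is at most $LJB/(2\sqrt D)$. So some $D=\mathrm{poly}$ gives error at most $\epsilon$ for all $r$. The absolute values of the coefficients of $F_r$ sum to at most $3^{DJ}\cdot\mathrm{poly}$.

*Measurements.* Number the edges $1,\dots,m$. Put $w_e=D(m+2)2^e$ and $\phi^0=(w,0)\in\mathbb R^J$. We claim that for each $\phi\in\{0,\dots,D\}^J$, some routing reveals $\langle\phi^0+\phi,\zeta\rangle$.

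Let $y\in\mathbb R^E$ be the edge part of $\phi^0+\phi$. A nonempty signed sum of distinct powers of two is a nonzero integer, so

$$|\langle y,v_q\rangle|\ge D(m+2)-Dm=2D.$$

Thus $x_q=\phi_q/\langle y,v_q\rangle$ lies in $[-\frac12,\frac12]$. By (2), $\langle y,f_{d,r[x]}\rangle=\langle\phi^0+\phi,\zeta\rangle$, which proves the claim.

For an exponent vector $\alpha\in\{0,\dots,D\}^J$ with sum $\ell$, taking mixed finite differences gives

$$\ell!\,\zeta^\alpha=\sum_{0\le\phi\le\alpha}(-1)^{\ell-|\phi|}\prod_i\binom{\alpha_i}{\phi_i}\,\langle\phi^0+\phi,\zeta\rangle^\ell.$$

Hence $F_r(\zeta)=\sum_\phi F_{r,\phi}(\langle\phi^0+\phi,\zeta\rangle)$ for known univariate polynomials $F_{r,\phi}$, and every term has absolute value at most $\exp(\mathrm{poly})$.

To *explore*, choose $\phi$ uniformly, measure $\langle\phi^0+\phi,\zeta\rangle$, and multiply the corresponding term by $(D+1)^J$. This gives an unbiased estimate of $F_r(\zeta)$ for all $r$ at once, with absolute value at most some $H=\exp(\mathrm{poly})$.

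*The algorithm.* Take a set $\mathcal R$ of $\exp(\mathrm{poly})$ routings that approximates every routing to within $\epsilon/m$ in each coordinate $r_q(e)$. By (1), this approximation changes each cost by at most $\epsilon$.

Each day, explore with probability $\eta=\epsilon/m$. Otherwise, sample a routing from the exponential-weights distribution on $\mathcal R$. Update the weights using the estimates divided by $\eta$ on exploration days, and using zero on all other days. For every sequence of such losses, exponential weights has regret $O((H/\eta)\sqrt{T\log|\mathcal R|})$ [6].

Given the past, the loss assigned to $r$ has expectation $F_r(\zeta)$. Exploration costs at most $\epsilon T$ in expectation, the polynomial approximation at most $2\epsilon T$, and the restriction to $\mathcal R$ at most $\epsilon T$. For $T\ge\exp(\mathrm{poly})$, the regret is also at most $\epsilon T$. The expected total cost is therefore at most $\mathrm{OPT}+5\epsilon T\le(1+5\epsilon)\mathrm{OPT}$. Replacing $\epsilon$ by $\epsilon/5$ proves the first statement.

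*Acyclic networks.* Number the vertices in topological order. For every routing $r$, summing along each path gives

$$\Phi:=\sum_{(u,v)\in E}(v-u)f_{d,r}(u,v)=\sum_{(i,j)}(j-i)\,d_{(i,j)}.$$

So $\Phi$ is observable, does not depend on $r$, and lies between $|d|$ and $n|d|$. Multiplying each day's loads by $n/\Phi$ simulates a fixed demand sequence with the same costs and with totals in $[1,n]$. Apply the first statement with $B=n$. ∎

## 6. CONCLUSIONS

The polynomial convergence proved in [4] depends on knowing how much congestion was unavoidable each day. In directed networks, exact link loads can conceal this for exponentially many days. During that time, no algorithm improves on the minimax guarantee by more than a constant factor.

Two questions remain. Our upper and lower bounds on the number of days are both exponential, but the powers of $n$ in their exponents do not match. Our construction also uses edge directions, in particular to keep the background traffic on fixed paths. We do not know whether polynomially many days of link loads suffice in undirected networks.

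## APPENDIX

**Proof of Lemma 2:** Let $S=\{1\}\cup\{4j^2:1\le j\le K\}$, a set of $K+1$ integers in $[1,M]$. By Lagrange interpolation, every polynomial $P$ of degree at most $K$ satisfies

$$P(0)=\sum_{v\in S}c_vP(v),\qquad c_v=\prod_{v'\in S\setminus\{v\}}\frac{v'}{v'-v}. \tag{3}$$

Wallis's product gives $0<c_1=\prod_{j\le K}\frac{4j^2}{4j^2-1}\le\pi/2$. For the other points,

$$|c_{4j^2}|=\frac1{4j^2-1}\prod_{i\le K,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{4j^2-1}\cdot\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le\frac2{4j^2-1}.$$

Since $\sum_{j\ge1}2/(4j^2-1)=1$, we get $\sum_v|c_v|<3$. Taking $P=1$ in (3) gives $\sum_vc_v=1$. The sum $c$ of the positive coefficients is therefore less than 2, and the negative coefficients sum to $1-c$.

To sample from either distribution, choose a Hamming weight and then a uniformly random string of that weight. Under $\mu_1$, the weight is $v\in S$ with probability $\max\{c_v,0\}/c$. Under $\mu_0$, it is $0$ with probability $1/c$ and $v\in S$ with probability $\max\{-c_v,0\}/c$. Thus $\mu_0(0^M)>1/2$ and $\mu_1(0^M)=0$.

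Given weight $v$, any specified $\ell\le K$ coordinates are all 1 with probability $\binom v\ell/\binom M\ell$. This is a polynomial of degree $\ell$ in $v$, so by (3) its expectation is the same under both distributions. Inclusion-exclusion now shows that the marginals on any set of at most $K$ coordinates agree. ∎

**Proof of Lemma 6:** Let $g(u)=\prod_e\sqrt2\sin(\pi u_e)$ on the unit cube, and let $g=0$ elsewhere. Then $g$ is Lipschitz, and $g^2$ is the density of $\xi$.

Each partial derivative of $g$ has $L^2$ norm $\pi$. Distinct partial derivatives are orthogonal, because $\int_0^1\sin(\pi u)\cos(\pi u)\,du=0$. Put $g_\Delta(u)=g(u-\Delta)$. Integrating along the shift gives

$$\|g_\Delta-g\|_{L^2}\le\|\Delta\cdot\nabla g\|_{L^2}=\pi\|\Delta\|_2.$$

By the Cauchy–Schwarz inequality,

$$\mathrm{TV}(\xi,\xi+\Delta)=\frac12\int|g_\Delta^2-g^2|\le\frac12\|g_\Delta-g\|_{L^2}\,\|g_\Delta+g\|_{L^2}\le\pi\|\Delta\|_2.\qquad\blacksquare$$
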